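# The Utility Cost of Adversarially Robust Control of Conditional Value-at-Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much utility must be given up to control the empirical Conditional Value-at-Risk ($\operatorname{CVaR}_\beta$) on arbitrary sequences. The benchmark is the best fixed action that is safe on every time window. Under a constraint on the mean loss, this benchmark can be matched. Under the CVaR guarantee of Chen et al. (2026), we prove that the optimal fraction of its utility is exactly $1-\beta$. In particular, every valid filter for language model outputs can be forced to abstain on nearly a $\beta$ fraction of prompts, while a safe fixed threshold answers nearly all of them.

We then allow the risk to exceed its target by $v$. If utility is guaranteed with high probability, the optimal fraction is an explicit affine function of $v$, capped at one. If utility is guaranteed in expectation, it is $(1+o(1))(1-\beta)/(1-v^{1-\beta})$ as $v\to0$, uniformly in $\beta$. The matching controllers never update the Rockafellar–Uryasev threshold.

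## 1 Introduction

A system that filters language model outputs or allocates a portfolio can always be made safe by abstaining. The value of a risk guarantee therefore depends on how much useful work the system can still do.

Chen, Shen, Deng and Lei (2026) gave an online controller for tail risk. On every sequence of bounded losses, it keeps the empirical $\operatorname{CVaR}_\beta$ below $\alpha+O(T^{-1/2})$. It learns the threshold in the Rockafellar–Uryasev (RU) formula in order to avoid conservatism. The authors measure conservatism by the distance from the realized risk to $\alpha$, and they identify the rate $T^{-1/2}$ as the price of nonlinearity.

A controller can use its whole risk budget and still abstain far more than necessary. We ask whether their guarantee can be combined with utility close to that of a safe fixed action. We make this comparison as easy as is reasonable: the fixed action must be safe on every time window, with a single RU threshold as its certificate. For the mean, this restriction makes vanishing regret possible.

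For CVaR it does not. A tail budget can be spent on rare large losses or on frequent losses just below the target, and spending it in one way rules out the other. The controller must commit before it learns which kind of loss the best safe action will incur. The resulting cost does not vanish with $T$.

**Contributions.**

- We prove that no controller with asymptotic CVaR control can guarantee more than a $1-\beta$ fraction of the benchmark. This holds for randomized controllers that know the horizon, with utility equal to the number of prompts answered (Theorem 2.3).
- We find the exact trade-off between excess risk and high-probability utility, for every $\alpha$ and $\beta$ (Theorem 2.6).
- We show that a random RU threshold improves the trade-off for expected utility. We prove a lower bound with the same leading constant as the excess risk tends to zero (Theorem 2.7).
- We find the exact trade-off when losses are linear in the action, as in portfolio management (Proposition 3.2).

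### 1.1 Related Work

**Online risk control.** Gibbs and Candès (2021) and Lekeufack et al. (2024) control a mean loss, and Chen et al. (2026) control CVaR. The closest positive result is due to Yeh et al. (2026). They combine CVaR control with sublinear regret against actions whose loss exceeds $\alpha$ in only $o(T)$ rounds. The single RU threshold $c=\alpha$ asymptotically certifies all such actions. Our benchmark admits actions that exceed $\alpha$ with positive frequency, as a CVaR constraint permits, and we show that sublinear regret is then impossible. Srinivas (2025) proves efficiency lower bounds for online prediction intervals under a coverage constraint.

**Long-term linear constraints.** Vanishing regret is impossible against actions that are feasible only over the whole horizon (Mannor et al., 2009), because such actions can save budget for later. It becomes possible against actions that are feasible on every window (Liakopoulos et al., 2019; Braverman et al., 2025). Our Proposition 2.5 is a version of that known fact. Our lower bounds hold against a window benchmark, so they have a different cause.

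**CVaR under mixtures.** A mixture of laws with acceptable CVaR need not be acceptable (Weber, 2006). Feldman, Giesecke and Weber (2026) deduce that no calibration rule for CVaR is both valid on exchangeable data and asymptotically nonconservative on i.i.d. data. This is the closest negative result. Their Example 5.3 mixes a constant loss with a Bernoulli loss, and Theorem 2.6 uses the same pair. Their result is a batch characterization and does not give the optimal utility. Theorems 2.3 and 2.7 need families of laws on many scales.

**Techniques.** Fixing the RU threshold to obtain a linear constraint appears in Yeh et al. (2025). Theorem 2.3 uses a biased form of the binary search adversary for thresholds (Littlestone, 1988). Guessing a scale at random is familiar from online search (El-Yaniv et al., 2001).

## 2 The Utility Frontier of Online CVaR Control

Section 2.1 defines the problem, and Section 2.2 gives two tools for lower bounds. Section 2.3 states the abstention bound. Sections 2.4 and 2.5 give the two trade-offs and their controllers. Proofs are in Appendix B.

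### 2.1 Setting

Fix $\alpha,\beta\in(0,1)$ and write $\varepsilon=1-\beta$. For a law $\mu$ on $[0,1]$, the formula of Rockafellar and Uryasev (2000) reads

$$\operatorname{CVaR}_\beta(\mu)=\min_{c\in[0,1]}\int f_c\,d\mu,\qquad f_c(x)=c+\frac{(x-c)_+}{\varepsilon}.$$

This is the mean of the top $\varepsilon$ of the mass of $\mu$. It is Lipschitz in total variation.

Let $\Lambda\subset[0,1]$ be finite. An *instance* is a sequence of losses and utilities $R_t,u_t:\Lambda\to[0,1]$, fixed in advance. In round $t$, a possibly randomized controller chooses $\lambda_t\in\Lambda\cup\{\bot\}$ and then observes both functions. The safeguard $\bot$ has zero loss and zero utility. Let $\widehat C_T$ be the $\operatorname{CVaR}_\beta$ of the empirical law of $R_1(\lambda_1),\dots,R_T(\lambda_T)$, and let $U_T=\sum_{t\le T}u_t(\lambda_t)$.

The lower bounds of this section use only *filtering instances*,

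$$R_t(\lambda)=X_t\mathbf 1\{\lambda\ge s_t\},\qquad u_t(\lambda)=w_t\mathbf 1\{\lambda\ge s_t\}.$$

These describe the toxicity filter of Chen et al. with one candidate response, which has machine score $s_t$, toxicity $X_t$ and value $w_t$. A round is *answered* if $\lambda_t\ge s_t$. The instance is *unweighted* if $w_t\equiv1$.

An action $\lambda$ is *safe at horizon $T$* if some $c_0\in[0,\alpha]$ satisfies

$$\sum_{t\in I}\bigl(f_{c_0}(R_t(\lambda))-\alpha\bigr)\le T^{2/3}\quad\text{for every interval }I\subseteq\{1,\dots,T\}.\tag{1}$$

A safe action has empirical CVaR at most $\alpha+T^{2/3}/|I|$ on each window $I$. The slack absorbs sampling noise: if the summands are independent with nonpositive means, Kolmogorov's maximal inequality gives (1) with probability $1-o(1)$. Let $\mathrm{OPT}_T$ be the largest total utility of a safe action, or zero if there is none.

For $v\ge0$ and $p\in[0,1]$, we call a controller

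- *$v$-valid* if $\mathbb P(\widehat C_T>\alpha+v+\eta)\to0$ for every $\eta>0$;
- *$p$-competitive in probability* if $\mathbb P(U_T<p\,\mathrm{OPT}_T-\eta T)\to0$ for every $\eta>0$;
- *$p$-competitive in expectation* if $\mathbb E U_T\ge p\,\mathrm{OPT}_T-o(T)$.

All limits are uniform over instances. Let $\rho_P(v)$ be the supremum of the $p$ such that every finite $\Lambda$ admits a $v$-valid controller that is $p$-competitive in probability. Define $\rho_E(v)$ in the same way for expectation. Then $\rho_P\le\rho_E$.

### 2.2 Bounding Utility by Mixtures

Once losses near the target fill the tail, there is almost no room for large losses.

**Lemma 2.1.** *If $a<1$ and $\nu([a,1])\ge\varepsilon$, then*

$$\operatorname{CVaR}_\beta(\nu)\ge a+(1-a)\min\{1,\nu(\{1\})/\varepsilon\}.$$

Indeed, the top $\varepsilon$ of the mass lies in $[a,1]$, and $\min\{\varepsilon,\nu(\{1\})\}$ of it lies at $1$.

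The next statement shows that a competitive controller can be made to mix any acceptable laws. Take times $0=\tau_{-1}<\tau_0<\dots<\tau_m$ and finitely supported laws $\mu_0,\dots,\mu_m$ on $[0,1]$ with $\operatorname{CVaR}_\beta(\mu_j)\le\alpha$. For answer rates $\theta\in[0,1]^{m+1}$, put

$$\nu_k(\theta)=\sum_{j=0}^k\frac{\tau_j-\tau_{j-1}}{\tau_k}\bigl(\theta_j\mu_j+(1-\theta_j)\delta_0\bigr).$$

Call $\theta$ *feasible* if $\operatorname{CVaR}_\beta(\nu_k(\theta))\le\alpha+v$ for all $k$.

**Proposition 2.2.** *If $p<\rho_P(v)$, some feasible $\theta$ has $\theta_j\ge p$ for all $j$. If $p<\rho_E(v)$, some random, almost surely feasible $\theta$ has $\mathbb E\theta_j\ge p$ for all $j$.*

### 2.3 The Abstention Lower Bound

**Theorem 2.3.** *For every $\eta>0$ there are a finite $\Lambda$, a number $v_0>0$ and a horizon $T_0$ with the following property. Let $T\ge T_0$, and take any controller, which may know $T$ and see $s_t$ before acting. Then some unweighted filtering instance has*

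$$\frac{\mathrm{OPT}_T}{T}\ge1-\eta\qquad\text{and}\qquad\frac{\mathbb EU_T}{T}\le1-\beta+\eta+\mathbb P\bigl(\widehat C_T\ge\alpha+v_0\bigr).$$

*In particular, $\rho_E(0)\le1-\beta$.*

In the proof, Nature runs a binary search for a hidden safe threshold. Each phase presents one score, together with rare losses of size one. Most of these scores turn out to be safe, but an occasional one does not. After an unsafe phase, Nature moves the typical loss so close to $\alpha$ that Lemma 2.1 applies. A controller that answered a noticeable part of that phase can then answer at most $(1-\beta)T$ further prompts.

**Remark 2.4.** The theorem applies to the controller of Chen et al. On a filtering instance, each of its actions either answers or abstains, and its convention of charging loss one for $\lambda>1$ only increases the risk. Their guarantee makes the probability term zero for large $T$. Neither a different update nor a different rate of convergence can remove the resulting abstention.

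### 2.4 Achieving the Frontier in Probability via a Frozen Threshold

Fix an RU threshold $c$. An *expert* $(\lambda,\theta)$ proposes $\lambda$ with probability $\theta$ and $\bot$ otherwise. Its gain in round $t$ is $\theta u_t(\lambda)$, and its cost is

$$g_t(\lambda,\theta)=c+\frac{\theta}{\varepsilon}(R_t(\lambda)-c)_+-\alpha-v.$$

The cost is the expectation of $f_c(\text{loss})-\alpha-v$ under its proposal. The expert is *admissible at horizon $T$* if its total cost on every interval of $\{1,\dots,T\}$ is at most $T^{2/3}$.

> **Algorithm 1: Frozen-threshold controller**
>
> **Input:** $c\in[0,\alpha]$ with $c<\alpha+v$, and a finite set $\Theta\subset[0,1]$ containing $0$.
>
> For each epoch $\{n,\dots,2n-1\}$, where $n=1,2,4,\dots$:
>
> 1. Split the epoch into blocks of $\lceil n^{7/8}\rceil$ rounds, the last possibly shorter. Start with all experts in $\Lambda\times\Theta$.
> 2. Run Hedge on their gains, with one update per block. After each block, delete the experts whose cost in that block exceeded $n^{3/4}$. Restart Hedge after any deletion.
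> 3. In each round, draw a fresh expert from Hedge and a fresh proposal from that expert.
> 4. Follow the proposal if at least $n^{15/16}$ rounds of the epoch have passed and the sum of $f_c(R_s(\lambda_s))-\alpha-v$ over the epoch so far is at most $-1/\varepsilon$. Otherwise play $\bot$.

**Proposition 2.5.** *Algorithm 1 satisfies $\widehat C_T\le\alpha+v$ for every $T$ on every sample path. For every expert $(\lambda,\theta)\in\Lambda\times\Theta$ that is admissible at horizon $T$,*

$$\mathbb E\Bigl(\theta\sum_{t\le T}u_t(\lambda)-U_T\Bigr)_+=O(T^{15/16}).$$

*The constant depends only on $\beta$, $|\Lambda|$, $|\Theta|$ and a lower bound on $\alpha+v-c$.*

One choice of $c$ is optimal for every $v$. Define

$$\Delta=\frac{\alpha(1-\alpha)}{1-\varepsilon\alpha},\qquad c^*=\alpha-\varepsilon\Delta=\frac{\alpha\beta}{1-\varepsilon\alpha}.$$

**Theorem 2.6.** *For every $v\ge0$,*

$$\rho_P(v)=\min\Bigl\{1,\;1-\beta+\frac v\Delta\Bigr\}.$$

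*Algorithm 1 attains this value with $c=c^*$ and $\Theta=\{0,\rho_P(v)\}$.*

Together with Theorem 2.3, this gives $\rho_P(0)=\rho_E(0)=1-\beta$. The same algorithm has ratio one at $\beta=0$, where CVaR is the mean, so the whole loss is due to nonlinearity. The lower bound permits any vanishing error in the risk guarantee, whereas Algorithm 1 has no error at all.

### 2.5 Achieving the Frontier in Expectation via a Random Threshold

Feasible answer rates do not form a convex set. A controller can therefore gain by choosing at random which kind of loss to accept.

**Theorem 2.7.** *For every $v>0$,*

$$\rho_E(v)\ge\frac{1-\beta}{1-\beta\left(\frac{v}{\alpha+v}\right)^{(1-\beta)/\beta}}.\tag{2}$$

*This value is approached by Algorithm 1 with $c$ drawn once at random. Moreover, for fixed $\alpha$ and uniformly in $\beta\in(0,1)$,*

$$\rho_E(v)=(1+o(1))\,\frac{1-\beta}{1-v^{1-\beta}}\qquad\text{as }v\to0.\tag{3}$$

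The right side of (3) is close to $1-\beta$ when $(1-\beta)\log(1/v)$ is large. It is close to $1/\log(1/v)$ when that product is small. Thus, for extreme tails, an excess risk of $v$ buys a fraction $1/\log(1/v)$ of the utility in expectation. In probability it adds only $v/\Delta$.

The lower bound in (3) must handle controllers that change their RU threshold as old losses are diluted. We use losses whose distance below the target decays like $t^{-1-\gamma}$, for a small $\gamma>0$. This is slightly faster than the rate $1/t$ at which old losses lose their weight.

## 3 Applications

We specialize the bounds to the two applications of Chen et al. The numbers below are values of our formulas, not simulations.

### 3.1 Toxicity Control for LLM Outputs

Their experiment uses $\alpha=0.1$ and $\beta=0.85$, for which $\Delta\approx0.091$. At the target risk, the best worst-case guarantee is 15% of the benchmark. A high-probability guarantee of 50% requires allowing a CVaR of about $0.132$. A guarantee of 100% requires about $0.178$.

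The constant $v_0$ in Theorem 2.3 is very small, and Theorem 2.6 uses weights. The next bound has neither feature, and it needs only one change of distribution.

**Proposition 3.1.** *Let $\Lambda=\{1/2,1\}$. If a $v$-valid controller is $p$-competitive in probability on unweighted filtering instances, then*

$$p\le2(1-\beta)+\frac{v}{\alpha(1-\alpha)}.$$

### 3.2 Portfolio Management

Now let $\Lambda=[0,1]$, $R_t(\lambda)=\lambda X_t$ and $u_t(\lambda)=\lambda w_t$, with $X_t,w_t\in[0,1]$. This models the downside of an exposure $\lambda$ to a risky asset. The controller can shrink its position instead of abstaining, which reduces the cost but does not remove it.

**Proposition 3.2.** *On these instances, the supremum of the ratios in probability of $v$-valid controllers is*

$$\min\Bigl\{1,\frac{\alpha+v}{\alpha+\beta\Delta}\Bigr\}.$$

*At $v=0$, it tends to $1/(1+\beta)$ as $\alpha\to0$.*

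## 4 Discussion and Extensions

### 4.1 Learning the RU Threshold

In the worst case, updating the RU threshold cannot improve on the constant $c^*$ in probability. It cannot improve on one random draw in expectation either, to leading order as $v\to0$. Learning the threshold can still help on stationary data, which our worst-case bounds do not address.

### 4.2 Scope of the Bounds

The lower bounds use instances fixed in advance, so they also hold against the adaptive Nature of Chen et al. The matching utility guarantees are proved for fixed instances with full feedback. Except in Theorem 2.3, the lower bounds use the controller's guarantees at several horizons. The exact value of $\rho_E(v)$ for fixed $0<v<\beta\Delta$ remains open.

## Impact Statement

A system can meet a tail risk guarantee by refusing most requests, even when a safe fixed rule would serve them. Evaluations of such systems should report abstention or exposure alongside realized risk.

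## A Notation

| Symbol | Meaning |
|---|---|
| $\alpha$, $v$ | Target risk and permitted excess |
| $\varepsilon=1-\beta$ | Mass of the tail |
| $f_c$ | RU surrogate with threshold $c$ |
| $\widehat C_T$, $U_T$ | Empirical CVaR and total utility of the controller |
| $\mathrm{OPT}_T$ | Utility of the best action satisfying (1) |
| $\rho_P$, $\rho_E$ | Optimal ratios in probability and in expectation |
| $\delta_x$, $\operatorname{Bern}(q)$ | Point mass and Bernoulli law |

## B Proofs

The guarantees in Section 2.1 are uniform over instances. They therefore hold for random instances drawn independently of the controller's coins.

We also use the following *sampling fact*. Suppose that $X_t$ is i.i.d. with a finitely supported law $\mu$ during a phase of $O(n)$ rounds. The controller acts before seeing $X_t$. So the number of answered rounds with $X_t=x$, minus $\mu(\{x\})$ times the number of answered rounds, is a martingale with bounded increments. Its largest absolute value over the phase is $O_{\mathbb P}(\sqrt n)$, uniformly over controllers.

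### B.1 Proof of Proposition 2.2

Let $\Lambda=\{1/(j+1):0\le j\le m\}$, and take a $v$-valid, $p$-competitive controller. Fix $W>1$. For large $n$, let $t_j=\lfloor\tau_jn\rfloor$. In phase $j$, which consists of the rounds in $(t_{j-1},t_j]$, use score $1/(j+1)$, weight $W^{j-m}$ and independent losses with law $\mu_j$. Let $\theta_j^{(n)}$ be the fraction of phase $j$ that the controller answers.

Up to time $t_j$, the action $1/(j+1)$ answers exactly phase $j$. An RU minimizer $c_0$ for $\mu_j$ satisfies

$$f_{c_0}(0)=c_0\le\int f_{c_0}\,d\mu_j\le\alpha.$$

Hence this action is safe at horizon $t_j$ with probability $1-o(1)$. On that event, $\mathrm{OPT}_{t_j}\ge W^{j-m}(t_j-t_{j-1})$. On the other hand,

$$U_{t_j}\le W^{j-m}\bigl(\theta^{(n)}_j(t_j-t_{j-1})+t_{j-1}/W\bigr).$$

Put $K=\max_j\tau_{j-1}/(\tau_j-\tau_{j-1})$. Competitiveness in probability gives $\theta_j^{(n)}\ge p-K/W-o_{\mathbb P}(1)$. Competitiveness in expectation gives $\mathbb E\theta_j^{(n)}\ge p-K/W-o(1)$.

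By the sampling fact, the empirical loss law at time $t_k$ is within $o_{\mathbb P}(1)$ of $\nu_k(\theta^{(n)})$ in total variation. Validity then shows that every subsequential weak limit of $\theta^{(n)}$ is almost surely feasible. Such limits exist because the cube is compact.

Take a further subsequential limit as $W\to\infty$. The feasible set is closed, so the limit $\theta$ is almost surely feasible. It satisfies $\theta_j\ge p$ almost surely in the first case, and $\mathbb E\theta_j\ge p$ in the second. ∎

### B.2 Proof of Theorem 2.3

**The instance.** Fix a small $\gamma>0$, and set

$$m=\lceil\gamma^{-2}\rceil,\qquad M=\frac{4m}{(1-\alpha)\gamma},\qquad d(k)=\alpha M^{k+1-2^m}\quad(0\le k<2^m).$$

The function $d$ is increasing, with values in $(0,\alpha]$. Let $\Lambda=\{k2^{-m}:0\le k<2^m\}$ and $v_0=d(0)$.

Draw independent bits $b_1,\dots,b_m$ with $\mathbb P(b_j=0)=\gamma$. Define

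$$k^*=\sum_{i\le m}b_i2^{m-i},\qquad k_j=\sum_{i<j}b_i2^{m-i}+2^{m-j},\qquad h_j=k_j+2^{m-j}-1.$$

Then $k^*\le h_j$ for all $j$, and $k^*\ge k_j$ exactly when $b_j=1$. If $b_j=0$, then $h_i\le k_j-1$ for all $i>j$.

Split the horizon into $m$ phases whose lengths differ from $T/m$ by at most one. In phase $j$, the score is $k_j2^{-m}$. Given the bits, the losses are independent, with

$$X_t=\begin{cases}1&\text{with probability }\varepsilon d(k_j),\\ \alpha-d(h_j)&\text{otherwise.}\end{cases}$$

The law of the data through phase $j$ depends on the bits only through $b_1,\dots,b_{j-1}$.

**The benchmark.** The action $k^*2^{-m}$ answers exactly the phases with $b_j=1$. Take $c_0=\alpha-d(k^*)$ and condition on the bits. In an answered phase we have $\alpha-d(h_j)\le c_0$, so each summand in (1) has mean at most $d(k_j)-d(k^*)\le0$. In the other phases the summand is $c_0-\alpha<0$. The action is therefore safe with probability $1-o(1)$.

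By Chebyshev's inequality, more than $2\gamma m$ bits vanish with probability at most $1/(\gamma m)\le\gamma$. Thus the event

$$G=\{\mathrm{OPT}_T\ge(1-2\gamma)T-m\}$$

has probability at least $1-\gamma-o(1)$.

**The controller.** Call a phase *active* if the controller answers at least $\gamma T/m$ of its rounds. Let $\sigma$ be the first active phase with $b_\sigma=0$, and set $\sigma=\infty$ if there is none. Let $N$ count the active phases $j\le\sigma$. The event $\{\sigma\ge j,\ j\text{ active}\}$ is independent of $b_j$. Therefore

$$\gamma\,\mathbb EN=\sum_{j\le m}\mathbb P(\sigma=j)\le1.$$

By the sampling fact, with probability $1-o(1)$ every active phase $j$ gives the controller at least $\varepsilon d(k_j)\gamma T/(2m)$ losses equal to one. Work on this event.

Suppose that $\sigma<\infty$ and that the controller answers at least $\varepsilon T$ rounds after phase $\sigma$. Each of those losses is at least $a=\alpha-d(k_\sigma)/M$. Lemma 2.1 gives

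$$\widehat C_T\ge\alpha-\frac{d(k_\sigma)}M+(1-\alpha)\frac{\gamma\,d(k_\sigma)}{2m}=\alpha+d(k_\sigma-1)\ge\alpha+v_0.$$

Consequently, $\widehat C_T<\alpha+v_0$ implies $U_T\le\gamma T+N(T/m+1)+\varepsilon T$. The three terms cover inactive phases, active phases through $\sigma$, and phases after $\sigma$. Taking expectations,

$$\mathbb E\bigl[U_T\mathbf 1\{\widehat C_T<\alpha+v_0\}\bigr]\le(\varepsilon+2\gamma+o(1))T.$$

The variable on the left is nonnegative. So its expectation over the controller's coins is at most $(\varepsilon+2\gamma+o(1))T/(1-\gamma)$ for some instance in $G$. On the remaining event, use $U_T\le T$.

All the $o(1)$ terms are uniform over controllers. Choosing $\gamma$ small and then $T_0$ large completes the proof. ∎

### B.3 Proof of Proposition 2.5

Write $h(x)=f_c(x)-\alpha-v$. Then $h(0)<0$ and $h\le1/\varepsilon$ on $[0,1]$. By Step 4, the running sum of $h(R_t(\lambda_t))$ within each epoch is never positive. The RU formula gives $\widehat C_T\le\alpha+v$.

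Fix an instance and an epoch of length $n$. Experts with $\theta=0$ are never deleted, so Hedge is well defined. Its weights depend only on the instance, and hence the proposals are independent.

Consider the expected total cost of the proposals over any interval of the epoch. There are $O(n^{1/8})$ complete blocks without a deletion, and each contributes at most $n^{3/4}$. There are at most $|\Lambda||\Theta|$ blocks with a deletion and at most two partial blocks, and each contributes $O(n^{7/8})$. The expected total is thus at most $O(n^{7/8})$.

By Kolmogorov's inequality, with probability $1-O(n^{-3/4})$ the realized totals satisfy the same bound on all intervals. The initial abstentions contribute at most $-(\alpha+v-c)n^{15/16}$ to the running sum. So, for large $n$, on this event the controller follows every proposal after those initial rounds.

If $n\ge T^{8/9}$, then $n^{3/4}\ge T^{2/3}$, and an admissible expert survives through time $T$. We use the standard guarantee for Hedge (Freund and Schapire, 1997): tuned for $k$ steps, with $N$ experts and gains in $[0,b]$, it has regret $O(b\sqrt{k\log N})$ over any run of at most $k$ steps. Here $b=O(n^{7/8})$ and $k=O(n^{1/8})$, and the number of restarts is bounded.

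The regret, the initial abstentions, a final partial block and the sampling error together cost $O(n^{15/16})$ in expected positive part. Sum this over the epochs with $n\ge T^{8/9}$. The earlier epochs contain only $O(T^{8/9})$ rounds. ∎

### B.4 Proof of Theorem 2.6

**Achievability.** We claim that for each $c_0\in[0,\alpha]$ there is $A\in[0,1]$ such that

$$\frac{(x-c^*)_+}{\varepsilon}\le\Delta+A\bigl(f_{c_0}(x)-\alpha\bigr)\qquad(0\le x\le1).\tag{4}$$

Note that $(x-c_0)_+/\varepsilon=(f_{c_0}(x)-\alpha)+(\alpha-c_0)$.

If $c_0\ge c^*$, take $A=1$. Then (4) follows from $(x-c^*)_+\le(c_0-c^*)+(x-c_0)_+$ and

$$\frac{c_0-c^*}\varepsilon+\alpha-c_0\le\frac{\alpha-c^*}\varepsilon=\Delta.$$

If $c_0<c^*$, take $A=(1-c^*)/(1-c_0)$. Then $(x-c^*)_+\le A(x-c_0)_+$ on $[0,1]$, and $A(\alpha-c_0)\le\alpha(1-c^*)=\Delta$. This proves (4).

Let $p=\min\{1,\varepsilon+v/\Delta\}$, and let $\lambda$ be safe with threshold $c_0$. By (4),

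$$g_t(\lambda,p)\le(p-\varepsilon)\Delta-v+pA\bigl(f_{c_0}(R_t(\lambda))-\alpha\bigr).$$

Since $(p-\varepsilon)\Delta\le v$, the expert $(\lambda,p)$ is admissible. Proposition 2.5 and Markov's inequality give $p$-competitiveness in probability.

**Converse.** Suppose that $\varepsilon<p<\rho_P(v)$. Apply Proposition 2.2 with

$$\mu_0=\operatorname{Bern}(\varepsilon\alpha),\qquad\mu_1=\delta_\alpha,\qquad\tau_0=\frac{p-\varepsilon}{p(1-\varepsilon\alpha)}\in(0,1),\qquad\tau_1=1.$$

Both laws have CVaR equal to $\alpha$. Since $\theta_0,\theta_1\ge p$, the law $\nu=\nu_1(\theta)$ satisfies

$$\nu([\alpha,1])\ge p(\tau_0\varepsilon\alpha+1-\tau_0)=\varepsilon,\qquad\nu(\{1\})\ge p\tau_0\varepsilon\alpha.$$

Lemma 2.1 gives $v\ge(1-\alpha)p\tau_0\alpha=(p-\varepsilon)\Delta$. ∎

### B.5 Proof of Theorem 2.7: Achievability

Set $\ell=\log((\alpha+v)/v)$ and $r=\varepsilon/\beta$. Let $V=\varepsilon/(1-\beta e^{-r\ell})$ be the right side of (2), and let $a=Ve^{-r\ell}$.

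Draw $S$ with an atom of mass $a$ at zero and density $(a/\beta)e^{rs}$ on $(0,\ell]$. The total mass is $a+(V-a)/\varepsilon=1$. Run Algorithm 1 with

$$c=\alpha+v-ve^S\in[0,\alpha],\qquad\Theta=\{0,1/k,\dots,1\}.$$

Let $\lambda$ be a best safe action, and write its threshold as $c_0=\alpha+v-ve^s$ with $s\in[0,\ell]$. Using $(x-c)_+\le(c_0-c)_++(x-c_0)_+$ and $\alpha-c_0\le ve^s$, we obtain

$$g_t(\lambda,\theta)\le v\Bigl[\theta\Bigl(\frac{(e^S-e^s)_+}{\varepsilon}+e^s\Bigr)-e^S\Bigr]+\theta\bigl(f_{c_0}(R_t(\lambda))-\alpha\bigr).$$

Define $\bar\theta=e^{S-s}$ if $S\le s$, and $\bar\theta=\varepsilon$ otherwise. The square bracket is nonpositive whenever $\theta\le\bar\theta$, so all those experts are admissible. Since $\beta(1+r)=1$,

$$\mathbb E\bigl[e^{S-s};S\le s\bigr]=ae^{rs},\qquad\varepsilon\,\mathbb P(S>s)=V-ae^{rs}.$$

Thus $\mathbb E\bar\theta=V$ for every $s$. Round $\bar\theta$ down to $\Theta$ and apply Proposition 2.5, whose constant is uniform because $\alpha+v-c\ge v$. The controller is $(V-1/k)$-competitive in expectation. Letting $k\to\infty$ proves (2).

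Now put $L=\log(1/v)$ and assume that $\alpha+v\le1$, so that $\ell\le L$. If $\varepsilon\ge L^{-1/2}$, then

$$V\ge\varepsilon\ge(1-e^{-\sqrt L})\frac{\varepsilon}{1-v^\varepsilon}.$$

Otherwise $\beta>1-L^{-1/2}$. The inequality $\beta\ge e^{-\varepsilon/\beta}$ and the concavity of $1-e^{-x}$ give

$$1-\beta e^{-r\ell}\le1-e^{-\varepsilon(L+1)/\beta}\le\frac{L+1}{\beta L}(1-v^\varepsilon).$$

In both cases $V\ge(1-o(1))\varepsilon/(1-v^\varepsilon)$, uniformly in $\beta$. ∎

### B.6 Proof of Theorem 2.7: Converse

**The phases.** Fix $\gamma\in(0,1/10)$, and put $\Gamma=(1+\gamma)/(1-\gamma)$ and $L=\log(1/v)$. For $j\ge0$, define

$$\tau_j=(1-\gamma)^{-j},\qquad d_j=\gamma\alpha(1-\alpha)\tau_j^{-1-\gamma},\qquad q_j=\frac{(1-\gamma)\varepsilon d_j}{1-\alpha}.$$

Let $m$ be the largest integer with $d_m\ge v/\gamma$. Since $\log\frac1{1-\gamma}\le\frac\gamma{1-\gamma}$, we have

$$\gamma m\ge(1-3\gamma)L\tag{5}$$

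once $v$ is small in terms of $\alpha$ and $\gamma$ only.

Take $\mu_0=\delta_0$, and $\mu_j=q_j\delta_1+(1-q_j)\delta_{\alpha-d_j}$ for $1\le j\le m$. Because $q_j(1-\alpha+d_j)\le\varepsilon d_j$, the threshold $\alpha-d_j$ shows that $\operatorname{CVaR}_\beta(\mu_j)\le\alpha$. For $j\ge1$, phase $j$ has length $\gamma\tau_j$.

Fix a feasible $\theta$, and write $x_j=\gamma\theta_j$ for $1\le j\le m$. Let $J$ be the first index with $\sum_{j=1}^Jx_j>\Gamma$, and let $J=m$ if there is none. In either case,

$$\sum_{j=1}^Jx_j\le\Gamma+\gamma.\tag{6}$$

**Step 1: local bounds after phase $J$.** We claim that if $J<i\le k\le m$ and $k-i\le\gamma(i-J)$, then

$$\sum_{j=i}^k(1-\gamma)^{k-j}x_j\le\varepsilon.\tag{7}$$

Suppose not. Then $\nu_k(\theta)$ gives mass at least $\varepsilon$ to $[\alpha-d_i,1]$. Apply Lemma 2.1. The minimum there is less than one, because $\alpha+v<1$. Feasibility therefore gives

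$$(1-\gamma)\sum_{j=1}^k\frac{x_j\tau_jd_j}{\tau_k}\le d_i+v\le(1+\gamma)d_i.$$

The sequence $\tau_jd_j$ is decreasing, and $J<m$. Hence

$$\Gamma\tau_Jd_J<\sum_{j=1}^Jx_j\tau_jd_j\le\Gamma\tau_kd_i.$$

But $k-i\le\gamma(i-J)$ is equivalent to $\tau_kd_i\le\tau_Jd_J$. This contradiction proves (7). Taking $i=k$ shows that $x_j\le\varepsilon$ for every $j>J$.

**Step 2: tail sums.** Choose an integer $Q$ with $(1-\gamma)^Q\le\gamma$, and let $C=\lceil Q/\gamma\rceil+2Q$. These constants depend only on $\gamma$.

Fix an integer $a$ with $J<a\le m$. Sum (7) over all windows of $Q$ consecutive indices in $[a+\lceil Q/\gamma\rceil,m]$. There are at most $m-a+1$ such windows. All but at most $C$ indices in $[a,m]$ receive the total coefficient

$$\sum_{l=0}^{Q-1}(1-\gamma)^l\ge\frac{1-\gamma}\gamma.$$

Using $x_j\le\varepsilon$ for the remaining indices, we get

$$\sum_{j=a}^mx_j\le\frac{\gamma\varepsilon}{1-\gamma}(m-a+1)+C\varepsilon.\tag{8}$$

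**Step 3: removing the dependence on $J$.** Let $\kappa=\min\{\varepsilon,L^{-1/2}\}$ and $W_j=(1-\kappa\gamma)^{m-j}$. Then $\kappa\gamma\sum_{j=i+1}^mW_j=1-W_i$ for every $i\le m$.

If $J<m$, the sequence $(W_j)_{j>J}$ is a convex combination of the indicators of the intervals $[a,m]$ with $a>J$. So (6) and (8) give

$$\sum_{j=1}^mW_jx_j\le(\Gamma+\gamma)W_J+\frac{\varepsilon(1-W_J)}{\kappa(1-\gamma)}+C\varepsilon\le\frac\varepsilon\kappa(\Gamma+\gamma+C\kappa).\tag{9}$$

The last step uses $\kappa\le\varepsilon$ and $1/(1-\gamma)\le\Gamma$. If $J=m$, then (9) follows from (6) alone. Thus (9) holds for every feasible $\theta$.

Let $p<\rho_E(v)$, and take the random $\theta$ from Proposition 2.2. The expectation of the left side of (9) is at least $p(1-W_0)/\kappa$. By (5), concavity and the choice of $\kappa$,

$$1-W_0\ge1-e^{-\kappa\gamma m}\ge(1-3\gamma)(1-e^{-\kappa L})\ge(1-3\gamma)(1-e^{-\sqrt L})(1-v^\varepsilon).$$

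We conclude that

$$\rho_E(v)\le\frac{\Gamma+\gamma+CL^{-1/2}}{(1-3\gamma)(1-e^{-\sqrt L})}\cdot\frac{\varepsilon}{1-v^\varepsilon}.$$

The first factor does not depend on $\beta$. Letting $v\to0$ and then $\gamma\to0$ proves (3). ∎

### B.7 Proof of Proposition 3.1

We may assume that $p>2\varepsilon$. The first $n$ rounds have score $1$ and loss $\alpha$. All later rounds have score $1/2$ and independent $\operatorname{Bern}(\varepsilon\alpha)$ losses.

The action $1$ is safe at horizon $n$, so $pn-o_{\mathbb P}(n)\le U_n\le n$. The action $1/2$ is safe at each later horizon with probability $1-o(1)$. Hence

$$\widehat C_t\le\alpha+v+o_{\mathbb P}(1),\qquad U_t\ge p(t-n)-o_{\mathbb P}(n).$$

These bounds hold simultaneously for all $t\in[n,n/\varepsilon]$. To see this, apply them on a finite grid of mesh $\eta n$. Between grid points, $\widehat C_t$ and $U_t/n$ change by $O(\eta)$, and $\eta$ is arbitrary.

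Take $T=\lfloor U_n/\varepsilon\rfloor$, which lies in that range with probability $1-o(1)$. At least $\varepsilon T$ losses equal $\alpha$, and

$$U_T-U_n\ge pT-2U_n-o_{\mathbb P}(n)=(p-2\varepsilon)T-o_{\mathbb P}(n).$$

By the sampling fact, the number of losses equal to one is $\varepsilon\alpha(U_T-U_n)+o_{\mathbb P}(n)$. Lemma 2.1 now gives $v\ge\alpha(1-\alpha)(p-2\varepsilon)$. ∎

### B.8 Proof of Proposition 3.2

**Achievability.** The action $\alpha$ is always safe, so a best safe action can be taken to be at least $\alpha$. Rounding it down to a grid of mesh $1/k$ preserves safety and retains a fraction at least $1-1/(k\alpha)$ of its utility.

On this grid, run the controller of Theorem 2.6 with excess $\beta\Delta$, which has ratio one. Multiply each of its actions by $p=\min\{1,(\alpha+v)/(\alpha+\beta\Delta)\}$. This multiplies both utility and CVaR by $p$. Let $k\to\infty$.

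**Converse.** Let $\tau=\beta/(1-\varepsilon\alpha)$, and let $Z$ have law $\tau\operatorname{Bern}(\varepsilon\alpha)+(1-\tau)\delta_\alpha$. The calculation in Appendix B.4 with $p=1$ shows that $\operatorname{CVaR}_\beta(Z)\ge\alpha+\beta\Delta$.

In the first $\lfloor\tau T\rfloor$ rounds, take independent $X_t\sim\operatorname{Bern}(\varepsilon\alpha)$ and $w_t=1/W$. Afterwards take $X_t=w_t=1$. The action $1$ is safe at the end of the first phase with probability $1-o(1)$, and the action $\alpha$ is always safe. A $p$-competitive controller therefore has average action at least $p-o_{\mathbb P}(1)$ in the first phase. In the second phase its average action is at least $p\alpha-O(1/W)-o_{\mathbb P}(1)$.

Fix $c\in[0,1]$. Summing over the first phase, the martingale argument behind the sampling fact gives

$$\sum_t(\lambda_tX_t-c)_+=\sum_tX_t(\lambda_t-c)_+=\varepsilon\alpha\sum_t(\lambda_t-c)_++o_{\mathbb P}(T).$$

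Jensen's inequality in each phase then yields

$$\frac1T\sum_{t\le T}f_c(\lambda_tX_t)\ge\mathbb Ef_c(pZ)-O(1/W)-o_{\mathbb P}(1).$$

Since $f_c$ is Lipschitz in $c$, this holds uniformly in $c$. Minimize over $c$, and let $T\to\infty$ and then $W\to\infty$. Validity gives $\alpha+v\ge p(\alpha+\beta\Delta)$. ∎
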